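# HOW MANY NONNEGATIVE FACTORS IS A SPARSE PREFERENCE CLASS WORTH? THE CASE OF ADDITIVE SPACE-TIME EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent class choice models with an α-entmax gate have been proposed as an alternative to nonnegative matrix factorization (NMF) for explaining spatial-temporal counts. We determine what the gate gains when gate scores and utilities are both additive in time and location. We work on an $n\times n$ grid, with fixed $\alpha>1$, small $\ell_1$ error $\varepsilon$ and utility range $\Delta$. In the worst case, one gated class is worth $\Theta(\min\{n,\,m(1+\Delta+\log_+(n/m))\})$ NMF components, where $m=\varepsilon^{-(\alpha-1)/\alpha}$. On typical data the gain is much smaller. With high probability, a log-Gaussian Cox intensity with well-conditioned covariance needs $\Theta(n)$ NMF components and $\Theta(n\log(1/\varepsilon)/\log(\Lambda/\varepsilon))$ gated classes, where $\Lambda=3+\min\{\Delta,n\}$. When $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log\Lambda)$, the number of classes is asymptotic to $n\log(1/\varepsilon)/(2\log\Lambda)$. The construction also shows that the largest blocky rank and the largest spiky rank of an $n\times n$ Boolean matrix are both $(1+o(1))\,n/(2\log_2 n)$.

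## 1 INTRODUCTION

Counts of crimes or bicycle rentals form a table indexed by time and location. A standard way to explain such a table is to fit a log-Gaussian Cox process (LGCP) and decompose its intensity by NMF (Møller et al., 1998; Miller et al., 2014). The paper *Preference-Driven Spatial-Temporal Counting Process Models* (Anonymous, n.d.), which we call PDST, instead uses a mixture of classes that choose in two stages. A sparse gate selects time-location pairs, and a logit chooses among them. Section 6.4 of PDST explains one LGCP by both methods, with equally many components, and finds the gated explanation more detailed.

That comparison is visual, and it leaves a question open: **how many NMF components does a gated class replace?** The question has a precise answer because of a detail in Appendix A.1 of PDST. The time and location embeddings are added, so the gate score of a pair is a time effect plus a location effect. If the utility is linear in the same embedding, then a softmax gate gives exactly NMF. A sparse gate gives a different factorization, whose terms are staircase-shaped and can have full rank.

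We prove three results. First, we find the worst-case NMF cost of one class, up to constants depending only on $\alpha$, for every grid size, every utility range and every small error. Second, we find how many classes are needed to explain an LGCP with well-conditioned covariance, including the leading constant when the error tends to zero slowly. At fixed error, neither stage improves on NMF by more than a constant factor on its own. Together they save a factor of order $\log\Lambda$. Third, the construction gives the leading constant for three complexity measures of Boolean matrices.

## 2 RELATED WORK

**Nonlinear Matrix Factorization** NMF (Lee & Seung, 1999) writes a table as a mixture of products. ReLU decompositions write it as the positive part of one low-rank matrix, and can compress sparse data much further (Saul, 2022; Gillis et al., 2025). At $\alpha=2$, a gated class is the positive part of a matrix of rank at most two. *We study sums of such terms, for every $\alpha>1$, and prove matching upper and lower bounds.*

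**Blocky and Spiky Rank** A blocky matrix consists of all-ones rectangles that share no row or column. A spiky matrix allows arbitrary rank-one blocks. Boolean matrices have blocky rank $O(n/\log n)$, and this order is optimal (Pudlák & Rödl, 1994; Avraham & Yehudayoff, 2024). Hambardzumyan et al. (2026) introduced spiky rank and related it to ReLU circuits. They proved the lower bounds $n/(12\log_2 n)$ for random Boolean matrices and $n/2$ for generic real matrices. Our upper bound uses Lupanov's (1956) idea of grouping rows and indexing columns by their patterns. It balances rows against columns in the spirit of Krapivin et al. (2025), who found the sharp constant for biclique partitions. *We add a scheduling argument that packs the patterns into disjoint rectangles with no asymptotic loss, and an entropy bound that tracks the utility range.*

**Approximation of Triangular Kernels** The decay exponent $q+1$ for the kernel $(x-y)_+^q$ is classical in the theory of Volterra operators; see Lifshits & Linde (2002). We borrow adaptive partitions from Birman & Solomyak (1967), and the use of smaller ranks on smaller blocks from the theory of hierarchical matrices (Hackbusch, 1999). *Our approximants are nonnegative and dominate the target entrywise, and our bound is sharp uniformly over the weights and positions.*

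## 3 BACKGROUND

Rows are times $t\in[n]$ and columns are locations $s\in[n]$. A *line* is a row or a column. We write $\|X\|=\sum_{t,s}|X_{ts}|$ and call this the mass of $X$. A *table* is a nonnegative matrix of mass one. Logarithms are natural unless marked, and $\log_+=\max\{\log,0\}$.

### 3.1 THE GATED CHOICE MODEL

In PDST, a class chooses $(t,s)$ with probability proportional to $g_{ts}e^{U_{ts}}$. The gate is the α-entmax of a score $z$ (Peters et al., 2019):
$$g_{ts}=[(\alpha-1)z_{ts}-\tau]_+^{q},\qquad q=\frac1{\alpha-1},$$
where $\tau$ makes $g$ sum to one. The score is linear in the embedding of $(t,s)$. With added embeddings and fixed event features, it has the form $z_{ts}=a_t+b_s$.

We assume that the utility is also linear in this embedding, so that $U_{ts}=u_t+u'_s$. PDST also permits a free utility for every cell. In that case one class fits every positive table, and there is nothing to compare.

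### 3.2 THE LOG-GAUSSIAN COX TABLE

Let $Z$ be a centered Gaussian vector indexed by $[n]^2$, whose covariance $\Sigma$ has all its eigenvalues in $[1/\beta,\beta]$ for a fixed $\beta$. The *LGCP table* is $e^Z/\|e^Z\|$, with the exponential taken entrywise.

The assumption holds for the squared exponential kernel with fixed variance and length scale on any finite subset of an integer lattice. Indeed, its spectral density is a periodized Gaussian, which is bounded above and away from zero.

## 4 THE MODEL AS A MATRIX FACTORIZATION

**Classes** Let $\mathcal C_n$ be the set of matrices
$$X_{ts}=v_t\,w_s\,(x_t-y_s)_+^q,\qquad v_t,w_s>0,\quad x_t,y_s\in\mathbb R. \tag{1}$$
We call $v,w$ the weights and $x,y$ the positions. The choice probabilities of Section 3.1 have this form: take $x_t=(\alpha-1)a_t-\tau$, $y_s=-(\alpha-1)b_s$, $v\propto e^u$ and $w=e^{u'}$. Conversely, given a table in $\mathcal C_n$, rescale the positions so that $\sum(x_t-y_s)_+^q=1$. The score $z_{ts}=q(x_t-y_s)$ then produces it.

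We therefore define a *class* to be a table in $\mathcal C_n$. A matrix has *range at most $\Delta$* if it has a representation (1) with
$$\log\frac{\max v}{\min v}+\log\frac{\max w}{\min w}\le\Delta .$$
The left side is $\max U-\min U$. We allow $\Delta=\infty$.

Our limitations on the model hold for every additive embedding. Our constructions need embeddings rich enough to give arbitrary time and location effects, such as one-hot codes.

**Counting Components** Let $r_\varepsilon(P)$ be the least number of product tables having a mixture within $\varepsilon$ of $P$ in $\|\cdot\|$. This is the NMF cost of $P$. Since a softmax gate makes every class a product, it also describes the case $\alpha=1$. Let $h_{\varepsilon,\Delta}(P)$ be the corresponding number of classes of range at most $\Delta$.

A row can be *closed*, that is, made zero, by placing it below all the columns. A column is closed by placing it above all the rows. A table supported on row $t$ is a class of range zero: take $x_t=0$ and $y_s=-P_{ts}^{1/q}$, and close the other rows. Hence both $r_\varepsilon$ and $h_{\varepsilon,\Delta}$ are at most $n$.

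## 5 APPROXIMATION BOUND ANALYSIS

We first measure a gated model in NMF components.

**Theorem 1.** *Fix $\alpha>1$. There are $c,C,\varepsilon_0>0$, depending only on $\alpha$, such that the following holds for all $1\le H\le n$, $0\le\Delta\le\infty$ and $0<\varepsilon\le\varepsilon_0$. Put $m=\varepsilon^{-(\alpha-1)/\alpha}$.*

*(a) For every mixture $P$ of $H$ classes of range at most $\Delta$, there is a mixture $R$ of at most*
$$C\min\Big\{n,\ Hm\Big(1+\Delta+\log_+\frac nm\Big)\Big\}$$
*product tables such that $P\le(1+\varepsilon/2)R$ entrywise. In particular, $\|P-R\|\le\varepsilon$.*

*(b) Some such $P$ is at distance more than $\varepsilon$ from every real matrix of rank less than*
$$c\min\Big\{n,\ Hm\Big(1+\Delta+\log_+\frac n{Hm}\Big)\Big\}.$$

The bounds agree up to constants when $H=1$, when $H\le\sqrt{n/m}$, and when $\Delta\ge\log H$.

Part (a) is also a likelihood guarantee. On every possible event, the log-likelihood under $R$ is at least that under $P$ minus $\varepsilon/2$. With bounded utilities and fixed error, a class is therefore worth at most order $\log n$ components, and part (b) shows that this is attained. Each further unit of utility range adds order $m$ components in the worst case, until the cost reaches order $n$. The dependence on the error is $\varepsilon^{-1/2}$ for sparsemax and $\varepsilon^{-1/3}$ for 1.5-entmax.

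## 6 EXPLAINING THE LOG-GAUSSIAN COX PROCESS

Theorem 1 concerns tables that suit the gate. We now turn to the comparison made in PDST.

**Theorem 2.** *Fix $\alpha>1$ and $\beta$, and let $P$ be the LGCP table. There are $c,C,\varepsilon_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $0\le\Delta\le\infty$ depend arbitrarily on $n$, and put $\Lambda=3+\min\{\Delta,n\}$. With probability tending to one as $n\to\infty$:*

*(a) $cn\le r_\varepsilon(P)\le n$.*

*(b) $\displaystyle c\,\frac{n\log(1/\varepsilon)}{\log(\Lambda/\varepsilon)}\le h_{\varepsilon,\Delta}(P)\le C\,\frac{n\log(1/\varepsilon)}{\log(\Lambda/\varepsilon)}$.*

*(c) If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log\Lambda)$, then*
$$h_{\varepsilon,\Delta}(P)=(1+o(1))\,\frac{n\log(1/\varepsilon)}{2\log\Lambda}.$$

*The upper bound in (b) holds for every table if $\Delta\ge\log^2 n$. The upper bound in (c) holds for every table if, in addition to the hypotheses of (c), $\log\log n=o(\log\Lambda)$.*

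At fixed error, utilities without sparsity need order $n$ classes, and so does sparsity without utilities. With both stages the number falls to order $n/\log\Lambda$. The constant in (c) does not depend on $\alpha$. When $\Delta\ge n$, the LGCP is asymptotically as hard as any table in the regime of (c).

The saving arises because the gate removes everything on one side of a staircase, while steep utilities suppress everything far from it on the other side. One class can then hold many rectangles with disjoint rows and columns.

The same construction has an exact Boolean form. The *blocky partition number* of a Boolean matrix is the least number of blocky matrices that sum to it. *Blocky rank* allows real linear combinations, and *spiky rank* counts spiky summands.

**Corollary 3.** *Over $n\times n$ Boolean matrices, the maximum blocky partition number, the maximum blocky rank and the maximum spiky rank are each $(1+o(1))\,n/(2\log_2 n)$.*

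## 7 CONCLUSION

With additive scores and utilities, one sparse class can replace a number of NMF components that grows linearly with the utility range, up to order $n$. On a well-conditioned LGCP, the saving at fixed error is only logarithmic in that range and never exceeds order $\log n$.

These are statements about representation on square grids. They do not cover utilities with time-location interactions, and they do not say whether gradient training finds the representations. For many classes with small utility range, the two bounds in Theorem 1 can differ by a logarithmic factor, which we have not removed.

## REFERENCES

Anonymous. Preference-driven spatial-temporal counting process models. Manuscript, n.d.

D. Avraham and A. Yehudayoff. On blocky ranks of matrices. *Computational Complexity*, 33, 2024.

M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 73, 1967.

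N. Gillis, M. Porcelli, and G. Seraghiti. An extrapolated and provably convergent algorithm for nonlinear matrix decomposition with the ReLU function. arXiv:2503.23832, 2025.

P. Goldberg and M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

W. Hackbusch. A sparse matrix arithmetic based on H-matrices. Part I. *Computing*, 62, 1999.

L. Hambardzumyan, K. Myasnikov, A. Riazanov, M. Shirley, and A. Shraibman. Spiky rank and its applications to rigidity and circuits. *ICALP*, 2026. arXiv:2602.23503.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69, 1995.

A. Krapivin, B. Przybocki, N. Sanhueza-Matamala, and B. Subercaseaux. Optimal and efficient partite decompositions of hypergraphs. arXiv:2511.11855, 2025.

D. Lee and H. S. Seung. Learning the parts of objects by non-negative matrix factorization. *Nature*, 401, 1999.

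M. Lifshits and W. Linde. Approximation and entropy numbers of Volterra operators with application to Brownian motion. *Mem. Amer. Math. Soc.*, 157, 2002.

O. B. Lupanov. On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR*, 111, 1956.

A. Miller, L. Bornn, R. Adams, and K. Goldsberry. Factorized point process intensities: A spatial analysis of professional basketball. *ICML*, 2014.

J. Møller, A. R. Syversveen, and R. P. Waagepetersen. Log Gaussian Cox processes. *Scand. J. Statist.*, 25, 1998.

B. Peters, V. Niculae, and A. F. T. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.

P. Pudlák and V. Rödl. Some combinatorial-algebraic problems from complexity theory. *Discrete Math.*, 136, 1994.

L. K. Saul. A nonlinear matrix decomposition for mining the zeros of sparse data. *SIAM J. Math. Data Sci.*, 4, 2022.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

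## APPENDIX OVERVIEW

Appendix A proves Theorem 1. Appendix B gives the construction and the entropy bound, and then proves Theorem 2 and Corollary 3. The constants $c,C$ may change from line to line. They depend only on $\alpha$, and also on $\beta$ where the LGCP appears.

## A THEORETICAL DETAILS FOR SECTION 5

### A.1 PROOF OF THEOREM 1(a)

A *majorant* of $X$ is a sum $Y$ of nonnegative rank-one terms with $Y\ge X$ entrywise. Its *excess* is $\|Y-X\|$. We first treat a block in which every row lies above every column.

**Lemma 1.** *Let $X_{ts}=v_tw_s(\xi_t+\zeta_s)^q$ with $v,w>0$ and $\xi,\zeta\ge0$. For $0<\delta\le1/2$, $X$ has a majorant with at most $C\log^2(1/\delta)$ terms and excess at most $\delta\|X\|$.*

*Proof.* Assume $X\ne0$. Rescale so that $v,w$ are probability vectors and $\|X\|=1$. Then $\xi,\zeta$ are independent random variables with $\mathbb E(\xi+\zeta)^q=1$. Let $\theta=2^{-j}$ with $j\ge1$. We majorize $(\xi+\zeta)^q$ on four regions, each a disjoint union of rectangles.

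(i) Where $\max(\xi,\zeta)\le\theta$, use the constant $(2\theta)^q$. The excess is at most $(2\theta)^q$.

(ii) Where $\max(\xi,\zeta)>\theta^{-2}$ and $\min(\xi,\zeta)>\theta^{-1}$, use $2^q(\xi^q+\zeta^q)$. By independence and Markov's inequality, its mass is at most $2^{q+1}\theta^q$.

(iii) Where $\xi>\theta^{-2}$ and $\zeta\le\theta^{-1}$, use $(1+\theta)^q\xi^q$. Treat the mirror image in the same way. The relative excess is at most $(1+\theta)^q-1$.

(iv) The region $\theta<\max(\xi,\zeta)\le\theta^{-2}$ consists of $3j$ dyadic shells, each made of two rectangles. After scaling and possibly swapping the variables, each rectangle lies in $[1/2,1]\times[0,1]$. Put $k=\lceil q\rceil$, $\gamma=k-q$ and $\rho=(1-\zeta)/(1+\xi)\in[0,2/3]$. Since $\xi+\zeta=(1+\xi)(1-\rho)$,
$$(\xi+\zeta)^q=(\xi+\zeta)^k(1+\xi)^{-\gamma}\sum_{i\ge0}c_i\rho^i,\qquad c_0=1,\quad 0\le c_i\le1 .$$
Keep the first $J$ terms of the series and multiply by $1+3(2/3)^J$. After expanding $(\xi+\zeta)^k$, this is a majorant with $(k+1)J$ terms and relative excess at most $3(2/3)^J$.

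Taking $j$ and $J$ of order $\log(1/\delta)$ proves the lemma. ∎

*Proof of Theorem 1(a).* The bound $n$ is trivial, so assume $\Delta<\infty$. Approximants can be mixed, so it suffices to treat one class $Q$. Let $b=2^L$ be the least power of two with $9b^{-(q+1)}\le\varepsilon/2$. Since $1/(q+1)=(\alpha-1)/\alpha$, we have $m\le b\le Cm$. If $b\ge n$, use the $n$ rows. Otherwise we construct a majorant with $Cb(1+\Delta+\log(n/b))$ terms and excess at most $9b^{-(q+1)}$. Normalizing it gives $R$.

List the $2n$ lines in order of position, breaking ties arbitrarily. An entry is nonzero only if its column precedes its row. An *interval* is a set of consecutive lines. For an interval $I$, let $v(I)$ and $w(I)$ be the total weights of its rows and columns, and let $d(I)$ be the diameter of its positions. Define
$$\Omega(I)=v(I)\,w(I)\,d(I)^q,\qquad \omega(I)=\Omega(I)^{1/(q+2)} .$$
The entries with both lines in $I$ have mass at most $\Omega(I)$. By Hölder's inequality, $\omega(I)+\omega(I')\le\omega(I\cup I')$ for adjacent intervals.

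**Step 1: runs.** Reproduce the last $b$ rows and the first $b$ columns exactly, using $2b$ terms. Every remaining nonzero entry has both lines in the *middle* of the list, strictly after the $b$th column and strictly before the $b$th last row.

Lay the rows end to end on $(0,\infty)$, last row first, giving row $t$ a segment of length $v_t$ that is closed on the right. Let $x(f)$ be the position of the row covering $f$. Do the same with the columns, first column first, to define $y(g)$. Then $x$ is nonincreasing, $y$ is nondecreasing, and
$$\iint(x(f)-y(g))_+^q\,df\,dg=1 .$$

Let $f_0$ and $g_0$ be the total weights of the last $b$ rows and the first $b$ columns. Mark each row that covers a point $2^if_0$ and each column that covers a point $2^jg_0$, for integers $i,j\ge0$. Since $f_0\ge b\min v$ and $g_0\ge b\min w$, the number of marked lines is
$$K\le C\big(1+\Delta+\log(n/b)\big).$$
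Reproduce the remaining entries of these lines exactly. The marked lines cut the middle into at most $K+1$ intervals, called *runs*. We claim that
$$\sum_{\text{runs }S}\Omega(S)\le4. \tag{2}$$

Only runs containing both a row and a column contribute. For such a run $S$ there are $i,j\ge0$ such that its rows cover a subset of $(2^if_0,2^{i+1}f_0)$ and its columns cover a subset of $(2^jg_0,2^{j+1}g_0)$. The marked row covering $2^if_0$ comes after all of $S$, and the marked column covering $2^jg_0$ comes before all of $S$. Thus $x(f)-y(g)\ge d(S)$ whenever $f\le2^if_0$ and $g\le2^jg_0$, and
$$\Omega(S)\le2^{i+j}f_0g_0\,d(S)^q\le4\int_{2^{i-1}f_0}^{2^if_0}\int_{2^{j-1}g_0}^{2^jg_0}(x(f)-y(g))_+^q\,dg\,df .$$
Different runs are separated by a marked line, so they have different pairs $(i,j)$. Summing proves (2).

**Step 2: between runs.** For each run, the entries with row in that run and column in an earlier run form a block as in Lemma 1. Apply the lemma with $\delta=b^{-(q+1)}$. This takes $C\log^2b\le Cb$ terms per run, and the total excess is at most $b^{-(q+1)}$.

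**Step 3: within a run.** Split a nonempty interval $I$ at the first line $p$ for which the prefix through $p$ has $\omega\ge\omega(I)/2$. By superadditivity, the parts $I_-$ and $I_+$ before and after $p$ satisfy $\omega(I_\pm)\le\omega(I)/2$.

Starting from a run $S$, split recursively to depth $L$. At depth $\ell$ there are at most $2^\ell$ intervals, each with $\Omega(I)\le2^{-\ell(q+2)}\Omega(S)$.

At depth $\ell<L$, reproduce the entries of $p$ within $I$ exactly. Apply Lemma 1, with $\delta=2^{-(q+2)(L-\ell)}$, to the rows of $I_+$ and the columns of $I_-$. At depth $L$, majorize the entries within $I$ by the single term $v_tw_sd(I)^q$.

Each of the fewer than $2b$ intervals contributes excess at most $b^{-(q+2)}\Omega(S)$. The number of terms is at most
$$b+C\sum_{\ell<L}2^\ell(L-\ell)^2\le Cb .$$

By (2), the three steps have total excess at most $9b^{-(q+1)}$, and they use at most $C(K+1)b$ terms. ∎

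### A.2 PROOF OF THEOREM 1(b)

For integers $b,N\ge1$, put $\rho=e^{-1/b}$ and
$$T_{ij}=(i-j+1)_+^q\,\rho^{\,i-j},\qquad i,j\in[N].$$
Let $\mathbf T$ be the direct sum of $H$ copies of $T$. Then
$$\|\mathbf T\|\le HN\sum_{d\ge0}(d+1)^q\rho^d\le CHNb^{q+1}.$$

**Lemma 2.** *Every real matrix $R$ of rank at most $cHN$ satisfies $\|\mathbf T-R\|\ge cHN$.*

*Proof.* Let $\Gamma$ be $\rho$ times the lower shift in each block, so that $\mathbf T=\sum_{d\ge0}(d+1)^q\Gamma^d$. Put $k=\lceil q\rceil+2$ and $D=(I-\Gamma)^k$. Then $D\mathbf T=\sum_{d\ge0}c_d\Gamma^d$, where $c_d$ is the $k$th backward difference of the sequence $(d+1)_+^q$.

We have $c_0=1$. The mean value theorem gives $c_d=O(d^{q-k})$, so $C_0=\sum_d|c_d|$ is finite. Hence $D\mathbf T$ has trace $HN$ and operator norm at most $C_0$.

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the column space of $DR$. The entries of $\Pi D$ are bounded by its operator norm, which is at most $2^k$. Therefore
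$$2^k\|\mathbf T-R\|\ge\operatorname{tr}\big(\Pi D(\mathbf T-R)\big)=\operatorname{tr}(\Pi D\mathbf T)\ge HN-C_0\operatorname{rank}R .\qquad∎$$

*Proof of Theorem 1(b).* Put $n'=\lfloor n/H\rfloor$. We build a class on an $n'\times n'$ subgrid by assigning lines to levels in $[N]$. Rows at level $i$ have position $i+1$, and columns at level $j$ have position $j$. All unused lines are closed, with weights copied from used lines.

We want the total row weight at level $i$, divided by $\rho^i$, to vary by a factor of at most $e$. We want the same for the total column weight at level $j$, divided by $\rho^{-j}$. Each of the following choices achieves this with range at most $\Delta$, provided its $N$ is positive.

1. Take $N=\min\{n',b\}$, with one row and one column per level and unit weights.
2. Take $N=\min\{n',\lfloor b\Delta/2\rfloor\}$, with one row and one column per level and weights $\rho^i$ and $\rho^{-j}$.
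3. Take $N=\lfloor b\log(n'/(2b))\rfloor$ and unit weights, with $\lceil e^{(N-i)/b}\rceil$ rows at level $i$ and $\lceil e^{(j-1)/b}\rceil$ columns at level $j$. This uses at most $2be^{N/b}\le n'$ lines of each kind.

The largest of the three values satisfies $N\ge c\min\{n',\,b(1+\Delta+\log_+(n'/b))\}$.

Let $P$ be the uniform mixture of $H$ copies of this class on subgrids with disjoint rows and columns. Sum the lines at each level of each copy, and discard the unused lines. This operation increases neither rank nor distance. It turns $P$ into $D_1\mathbf TD_2$, where $D_1,D_2$ are positive diagonal matrices with condition numbers at most $e$. The result has mass one, so $(D_1)_{ii}(D_2)_{jj}\ge e^{-2}/\|\mathbf T\|$ for all $i,j$.

By Lemma 2, every $R$ of rank at most $cHN$ satisfies
$$\|P-R\|\ge\frac{cHN}{e^2\|\mathbf T\|}\ge c_1b^{-(q+1)} .$$
For $\varepsilon\le c_1/2$, take $b=\lfloor(c_1/(2\varepsilon))^{1/(q+1)}\rfloor$. Then the distance is at least $2\varepsilon$, and $b$ is of order $m$. ∎

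## B THEORETICAL DETAILS FOR SECTION 6

### B.1 PACKING A TABLE INTO FEW CLASSES

Fix positive integers $k,F$ and put $G=2kF$. Assume $Gk\le n$. Divide the rows into $\lfloor n/(Gk)\rfloor$ *bands*, each consisting of $G$ *groups* of $k$ rows, with fewer than $Gk$ rows left over. Number the groups consecutively. Divide the columns in the same way.

A cell is *regular* if its row and column lie in bands with different indices. The fraction of irregular cells is at most $3Gk/n$.

The regular cells form $k\times k$ squares, each determined by a row group and a column group. Cut a square into its $k$ columns if the two group numbers have even sum, and into its $k$ rows otherwise. Each resulting *strip* is the intersection of one group with one line.

**Lemma 3.** *Give every strip one of $J$ labels. There is a random partial assignment of the strips to at most $\frac n{2k}(1+\frac1k)$ slots with the following properties.*

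- *Each strip is unassigned with probability at most $e^{-F/J}$.*
- *Within a slot, strips with the same group have the same label.*
- *Within a slot, collecting strips by group gives at most $2G$ rectangles, no two of which share a row or a column.*

*Proof.* For each band index $a$, reserve $(k+1)F$ slots for the strips whose group lies in row band $a$ or column band $a$. The total number of slots is at most $(k+1)Fn/(Gk)=\frac n{2k}(1+\frac1k)$. In each of these slots, each of the $2G$ groups draws a uniform label, independently.

A line in a band of another index has $G/2=kF$ strips to place in these slots, all with different groups. It treats them in a fixed order. Each strip goes into the first slot that this line has not yet used and in which the strip's group drew the strip's label.

At every step at least $F$ slots are unused, and they are determined by the draws of other groups. The failure probability is therefore at most $(1-1/J)^F\le e^{-F/J}$.

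In a slot, the groups are disjoint and lie in the bands of index $a$. The lines lie outside those bands, and each is used at most once. This gives the disjointness. ∎

**Lemma 4.** *Let $X=\sum_{j=1}^Kv^j(w^j)^\top$, where the summands are supported on nonempty rectangles $I_j\times I_j'$ that share no row or column. Suppose the entries of $v^j$ on $I_j$ and of $w^j$ on $I'_j$ lie in $[1/L,L]$. For $0<\delta\le1/2$, there is $Y\in\mathcal C_n$ of range at most $CK\log(L/\delta)$ with $\|X-Y\|\le\delta\|X\|$.*

*Proof.* Order the rectangles so that $|I_1|\ge|I_2|\ge\cdots$, and let $0<\rho\le1/2$. Give a row $t\in I_i$ position $i+1$ and weight $\rho^iv^i_t$. Give a column $s\in I'_j$ position $j$ and weight $\rho^{-j}w^j_s$. Close all other lines.

The resulting $Y$ equals $X$ on each $I_j\times I_j'$ and vanishes on $I_i\times I'_j$ for $i<j$. On $I_{j+d}\times I'_j$ its mass is at most
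$$(d+1)^q\rho^dL^2|I_j||I'_j|\le(d+1)^q\rho^dL^4\,\|v^j(w^j)^\top\| .$$
Summing over $j$ and $d\ge1$ gives $\|X-Y\|\le C\rho L^4\|X\|$. Take $\rho=c\delta/L^4$. The range is at most $2K\log(1/\rho)+4\log L$. ∎

For a table $P$, define $\chi(P)=n^2\sum P_{ts}^2$, which lies in $[1,n^2]$.

**Lemma 5.** *Let $0<\varepsilon\le1/2$ and let $k\ge1$ be an integer. If*
$$(C/\varepsilon)^{k+2}\le\min\{n,\ \Delta/\log(2\chi(P))\},$$
*then $h_{\varepsilon,\Delta}(P)\le\frac n{2k}(1+\frac1k)$.*

*Proof.* Put $\delta=\varepsilon/20$, $\chi=\chi(P)$, $J=\lceil(3/\delta)^k\rceil$, $F=\lceil J\log(1/\delta)\rceil$ and $G=2kF$. For a suitable $C$, the hypothesis gives $6Gk\le\delta n$. It also makes $\Delta$ at least the range that Lemma 4 requires for $K=2G$ and $L=\chi/\delta^2$. We modify $n^2P$ in five steps.

1. Clip the entries to $[\delta,\chi/\delta]$. Since $(x-M)_+\le x^2/M$, the error is at most $2\delta n^2$. The mass is now at most $2n^2$.

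2. Delete the irregular cells. For uniformly random orderings of the rows and columns, their expected mass is at most $6Gkn\le\delta n^2$. Fix orderings that achieve this bound.

3. Write each strip as its mean entry times a pattern in $\mathbb R^k$ of mean one. The mean and the pattern entries lie in $[1/L,L]$. By a volume argument, a maximal $\delta k$-separated subset of the occurring patterns, in $\ell_1$, has at most $J$ elements. Replace each pattern by a nearest element of this subset, and use that element as the strip's label. The mass is unchanged and the error is at most $2\delta n^2$.

4. Apply Lemma 3 and delete the unassigned strips. For some outcome, their mass is at most $2\delta n^2$.

5. Each nonempty slot is now a matrix as in Lemma 4. Replace it by an element of $\mathcal C_n$ of range at most $\Delta$. The total error is at most $2\delta n^2$.

After division by $n^2$, the sum of these elements is within $9\delta$ of $P$. Normalizing at most doubles the error. ∎

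### B.2 THE METRIC ENTROPY OF A CLASS

We use two published results.

- For $d\ge\ell$, any $d$ real polynomials of degree at most $D$ in $\ell$ variables realize at most $(8eDd/\ell)^\ell$ sign patterns in $\{-,0,+\}^d$ (Warren, 1968; in this form, Goldberg & Jerrum, 1995).
- Consider $[0,1]$-valued functions with pseudo-dimension at most $d$, and any probability measure $\mu$. For $0<\delta\le1$, a $\delta$-separated subset in $L_1(\mu)$ has at most $e(d+1)(2e/\delta)^d$ elements (Haussler, 1995).

We call $M$ an *envelope* of $X$ if $X\le M$ entrywise.

**Lemma 6.** *(i) Let $M\ge0$, $\|M\|\le K$ and $0<\delta\le K$. Any subset of $\mathcal C_n$ with common envelope $M$ contains a $\delta$-net of size at most $(2K/\delta)^{Cn}$.*

*(ii) There are at most $(2n)^{Cn}$ matrices of mass at most $2K$ such that every $X\in\mathcal C_n$ with $\|X\|\le K$ has one of them as an envelope.*

*Proof.* For $\theta\ge0$, the inequality $X_{ts}>\theta$ is equivalent to $v_t^{1/q}w_s^{1/q}(x_t-y_s)>\theta^{1/q}$. This is a cubic inequality in $4n$ variables. Consider the functions $(t,s)\mapsto X_{ts}/M_{ts}$ on the support of $M$. If they pseudo-shatter $d\ge4n$ cells, then $2^d\le(6ed/n)^{4n}$. Their pseudo-dimension is therefore at most $Cn$. Haussler's bound with $\mu=M/\|M\|$ proves (i).

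For (ii), apply (i) to the constant envelope $M_{ts}=K$ with $\delta=K/n^2$. Then add $\delta$ to every entry of every net point. ∎

**Lemma 7.** *For $0<\varepsilon\le1/2$, the classes of range at most $\Delta$ contain an $\varepsilon$-net whose logarithmic size is at most*
$$2n\log\Lambda+Cn\log\frac{\log\Lambda}{\varepsilon}.$$

*Proof.* By Lemma 6(i), it suffices to find $\Lambda^{2n}(2\log\Lambda)^{Cn}$ matrices, each of mass at most $C\log^2\Lambda$, that include an envelope for every class $Q$ of range at most $\Delta$. For bounded $n$ the all-ones matrix suffices, so assume that $n$ is large.

**Case 1: $\Delta\le n/\log^3n$.** Rescale the positions so that we may take $\min v=\min w=1$. Round the weights up to integer powers of $e$, say $v_t=e^{\ell_t}$ and $w_s=e^{\ell'_s}$. Each exponent has at most $\Lambda$ possible values, and the mass is now at most $e^2$.

The sum of row $t$ is $e^{\ell_t}\phi(x_t)$, where $\phi(x)=\sum_sw_s(x-y_s)_+^q$. This function is continuous, unbounded, and strictly increasing where positive. Raise $x_t$ until the row sum equals $2^{j_t}/n$, for the least possible integer $j_t\ge0$. Rows with the same *type* $(\ell_t,j_t)$ now have the same weight and position. The mass is at most $2e^2+1$.

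Next lower the column positions in the same way, obtaining types $(\ell'_s,j'_s)$. The resulting matrix $Q'$ satisfies $Q'\ge Q$ and $\|Q'\|\le33$. It is constant on each block given by a row type and a column type.

Both $\sum_t2^{j_t}$ and $\sum_s2^{j'_s}$ are at most $33n$. Hence so are $\sum_tj_t$ and $\sum_sj'_s$, and the vectors $j,j'$ have at most $e^{Cn}$ possibilities. There are thus at most $\Lambda^{2n}e^{Cn}$ type assignments. The types come from a fixed set of size $r\le C\Lambda\log n\le Cn/\log^2n$.

The matrix of block sums of $Q'$ belongs to $\mathcal C_r$, with empty types closed. By Lemma 6(ii), it has an envelope among $(2r)^{Cr}\le e^{Cn}$ matrices of mass at most $66$. Spreading each entry uniformly over its block gives an envelope of $Q$.

**Case 2: $\Delta>n/\log^3n$.** Sort the lines by position. Cut the list into $r\le Cn/\log n$ intervals of at most $\lceil\log n\rceil$ lines each. There are at most $r^{2n}\le n^{2n}$ assignments of lines to intervals.

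In an interval $I$ with extreme positions $p\le p'$, select the following representatives, where they exist:

- a row maximizing $v_t$ and a row maximizing $v_t(x_t-p)^q$;
- a column maximizing $w_s$ and a column maximizing $w_s(p'-y_s)^q$;
- the row and column of a largest entry having both lines in $I$.

If $t\in I$ and $s$ lies in an earlier interval, then
$$Q_{ts}\le2^qv_tw_s\max\{(x_t-p)^q,(p-y_s)^q\}\le2^q\max_{t'}Q_{t's},$$
where $t'$ runs over the representative rows of $I$. The same argument applies to columns. Thus, for any two intervals, every entry of their block is at most $4^q$ times the sum of its at most nine representative entries.

Pad the representatives with closed lines to three rows and three columns per interval. Their submatrix belongs to $\mathcal C_{3r}$ and has mass at most one. By Lemma 6(ii), it has an envelope among $e^{Cn}$ matrices of mass at most two. Fill each block with $4^q$ times the sum of the nine corresponding envelope entries. This is an envelope of $Q$ of mass at most $C\log^2n$.

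We have used $n^{2n}e^{Cn}$ envelopes. In this case $\log n\le C\log\Lambda$ and $n\le\Lambda(C\log\Lambda)^3$, so both required bounds hold. ∎

### B.3 PROOF OF THEOREM 2

**Lemma 8.** *Let $P$ be the LGCP table. There is an event $\mathcal E$, with probability tending to one, on which $\chi(P)\le C$. Moreover, for $n\ge2$, every table $R$ and $0<\delta\le1$,*
$$\Pr\big(\mathcal E\text{ and }\|P-R\|\le\delta\big)\le(C\delta)^{n^2-1}.$$

*Proof.* Put $N=n^2$ and index the cells by $i\in[N]$. For $\lambda\in\{1,2\}$ we have $1\le\mathbb Ee^{\lambda Z_i}\le C$ and $|\operatorname{Cov}(e^{\lambda Z_i},e^{\lambda Z_j})|\le C|\Sigma_{ij}|$. Also
$$\sum_{i,j}|\Sigma_{ij}|\le N\|\Sigma\|_F\le\beta N^{3/2}.$$
By Chebyshev's inequality, the event
$$\mathcal E=\Big\{N/2\le\|e^Z\|\le CN,\ \ \sum_ie^{2Z_i}\le CN\Big\}$$
has probability tending to one. On this event $\chi(P)\le C$.

The density of $e^Z$ at the point $e^z$ is
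$$(2\pi)^{-N/2}(\det\Sigma)^{-1/2}\exp\big(-\tfrac12z^\top\Sigma^{-1}z-\mathbf 1^\top z\big)\le\beta^{N/2}e^{\beta N/2}.$$
On $\mathcal E$, the inequality $\|P-R\|\le\delta$ implies $\|e^Z-aR\|\le C\delta N$ for some multiple $a$ of $\delta N$ in $[0,CN]$. There are at most $C/\delta$ such multiples. Each of these $\ell_1$ balls has volume $(2C\delta N)^N/N!\le(2eC\delta)^N$. A union bound completes the proof. ∎

*Proof of Theorem 2.* **Lower bounds.** Combine Lemma 7 with an $\varepsilon$-net of the mixing weights, which has size at most $(3/\varepsilon)^H$. The mixtures of $H$ classes then have a $2\varepsilon$-net of tables with logarithmic size at most
$$H\Big(2n\log\Lambda+Cn\log\frac{\log\Lambda}\varepsilon\Big).$$
If $h_{\varepsilon,\Delta}(P)\le H$, then $P$ is within $3\varepsilon$ of this net. By Lemma 8, that has probability at most $\Pr(\mathcal E^c)+e^{-n}$ whenever the logarithmic size is at most $(n^2-1)\log(c/\varepsilon)-n$. So, for small enough $\varepsilon_0$, with probability tending to one,
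$$h_{\varepsilon,\Delta}(P)\ge(1-o(1))\,\frac{n\log(c/\varepsilon)}{2\log\Lambda+C\log\big((\log\Lambda)/\varepsilon\big)} .$$
This gives the lower bounds in (b) and (c).

Product tables have an $\varepsilon$-net of logarithmic size $2n\log(C/\varepsilon)$. The same argument therefore gives $r_\varepsilon(P)\ge cn$, which proves (a).

**Upper bounds.** Put $\Lambda'=\min\{n,\Delta/\log(2\chi(P))\}$. Use the largest $k\ge1$ allowed by Lemma 5. If there is none, use $h_{\varepsilon,\Delta}\le n$. In either case,
$$h_{\varepsilon,\Delta}(P)\le C\,\frac{n\log(1/\varepsilon)}{\log((3+\Lambda')/\varepsilon)} .$$
If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log\Lambda')$, then $k\sim\log\Lambda'/\log(1/\varepsilon)\to\infty$, and Lemma 5 gives
$$h_{\varepsilon,\Delta}(P)\le(1+o(1))\,\frac{n\log(1/\varepsilon)}{2\log\Lambda'} .$$

It remains to compare $\Lambda'$ with $\Lambda$. For the LGCP on $\mathcal E$, we have $\Lambda'\ge c(\Lambda-3)$, which gives (b) and (c).

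For an arbitrary table, $\log(2\chi)\le3\log n$. If $\Delta\ge\log^2n$, this gives $\Lambda'\ge c\sqrt\Lambda$. If $\log\log n=o(\log\Lambda)$, it gives $\log\Lambda'\sim\log\Lambda$. These are the two remaining assertions. ∎

### B.4 PROOF OF COROLLARY 3

Spiky rank is at most blocky rank, which is at most the blocky partition number. It therefore suffices to bound the last from above and the first from below.

**Upper bound.** Take $k=\lfloor\log_2n-5\log_2\log_2n\rfloor$, $J=2^k$ and $F=\lceil3J\log n\rceil$. Then $Gk=O(n/\log^2n)$. Label each strip by its Boolean contents.

In Lemma 3, each strip is unassigned with probability at most $n^{-3}$, so some outcome assigns all the strips. The ones in each slot form a blocky matrix.

The leftover lines take fewer than $2Gk$ further blocky matrices. The other irregular cells lie in diagonal squares of side $Gk$. They take $Gk$ more, the $i$th of which contains the $i$th row of every square. The total is at most
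$$\frac n{2k}\Big(1+\frac1k\Big)+3Gk=(1+o(1))\frac n{2\log_2n}.$$

**Lower bound.** We follow the count of Hambardzumyan et al. (2026), keeping track of the constants. Fix $0<\gamma<1$ and let $r=\lfloor(1-\gamma)n/(2\log_2n)\rfloor$.

A sum of $r$ spiky matrices has at most $(n+1)^{2nr}$ choices of block structures. For each choice, its entries are quadratic polynomials in $2nr$ variables. Warren's bound, applied to the entries minus $1/2$, shows that each choice yields at most $(8en/r)^{2nr}$ Boolean matrices.

Hence at most $2^{(1-\gamma+o(1))n^2}$ of the $2^{n^2}$ Boolean matrices have spiky rank at most $r$. Since $\gamma$ was arbitrary, the corollary follows. ∎
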